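# The Price of Shift Invariance: Worst-Case Norm of the Spectral Conjugate Split

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral conjugate splits a directed Laplacian into commuting parts with real and imaginary spectrum, and recent graph convolutional networks filter with these parts. We determine how large the parts must be. Consider unweighted directed graphs with at most $N$ nodes and in-degrees at most $d$, where $N$ is large and $4\le d\le N/2$. The largest norm of the spectral conjugate is $d^{\Theta(N^2)}$, and no other commuting split improves this order. If the two spectra may miss their axes by $d^{-b}\le 1/(10d)$, the best commuting split has worst-case norm $d^{\Theta(N\min\{\sqrt b,\,N\})}$. For $d\ge 11$, the order $d^{\Theta(N^2)}$ is already reached by a strongly connected graph in which every edge but one is two-way. On that graph, for any fixed nonzero time and large $N$, the non-dissipative flow multiplies the Dirichlet energy of one signal, and divides that of another, by $d^{\Omega(N^2)}$. Finally, every fixed sum or ratio filter with a non-affine kernel has worst-case norm $d^{\Theta(N^2)}$, once $d$ exceeds a constant depending on the kernel.

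## 1 Introduction

A directed Laplacian both damps a signal and moves it. Chan et al. (2026a) separate the two effects by taking real and imaginary parts of the eigenvalues. Chan et al. (2026b) extend this split to every directed graph through the spectral conjugate of Nevanlinna (2017), and build the TwinS-GCN architecture on it. Its advantage over the symmetric and skew-symmetric parts is shift invariance: both components commute with the Laplacian.

The stability arguments for this construction are spectral. The Chebyshev layers rescale eigenvalues into $[-1,1]$, and the non-dissipative flow has eigenvalues of modulus one. On a normal graph, such as the directed cycle, these facts bound the gain of a filter. On other graphs they leave it open. One might hope for a bound polynomial in the graph size, perhaps after choosing a different commuting split, merging nearby eigenvalues, or restricting to graphs that are almost undirected.

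We show that none of these measures gives such a bound, and we find the correct order of growth. All results are worst-case statements about the combinatorial Laplacian of unweighted graphs with at most $N$ nodes and in-degrees at most $d$, for large $N$.

**Contributions.** (1) For $4\le d\le N/2$ and tolerance $d^{-b}\le1/(10d)$, we prove matching upper and lower bounds $d^{\Theta(N\min\{\sqrt b,N\})}$ on the norm of the best shift-invariant split. (2) We give a graph with 183 nodes and in-degrees at most 4 on which every split with tolerance $1/30$ has norm above $10^{24}$. (3) For $d\ge11$, we show that a single one-way edge can force norm $d^{\Omega(N^2)}$ on every exact split, and can distort the Dirichlet energy by a factor of the same order. (4) We prove that each fixed sum or ratio filter with a non-affine kernel has worst-case norm $d^{\Theta(N^2)}$, for $d$ above a kernel-dependent constant.

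## 2 Exact and Approximate Shift-Invariant Splits

### 2.1 The spectral conjugate and its filters

Let $\mathfrak G(N,d)$ be the set of unweighted directed graphs, without loops or parallel edges, that have at most $N$ nodes and in-degrees at most $d$. The Laplacian $\mathbf L=\mathbf D-\mathbf W$ acts by
$$(\mathbf L\mathbf x)[n]=\sum_{m\to n}(\mathbf x[n]-\mathbf x[m]).$$
We write $\|\cdot\|$ for the Euclidean operator norm, so $\|\mathbf L\|\le2d\sqrt N$. Notations are collected in Appendix A.

Let $\mu_1,\dots,\mu_s$ be the distinct eigenvalues of $\mathbf L$, with spectral projectors $\mathbf P_i$. The spectral conjugate and the dissipative and asymmetric operators are
$$\mathbf L^\sharp=\sum_i\bar\mu_i\mathbf P_i,\qquad \mathbf L^\circ=\tfrac12(\mathbf L+\mathbf L^\sharp),\qquad \mathbf L^\uparrow=\tfrac12(\mathbf L-\mathbf L^\sharp).$$
For polynomials $P$ and $Q$, the *sum kernel* $h(z)=P(\Re z)+Q(j\Im z)$ gives the filter $h(\mathbf L)=P(\mathbf L^\circ)+Q(\mathbf L^\uparrow)$. The *ratio kernel* $h(z)=P(j\Im z/\Re z)$, with $h(0)=P(0)$, gives $h(\mathbf L)=P(\mathbf L^\uparrow(\mathbf L^\circ)^D)$, where $(\cdot)^D$ is the Drazin inverse. All these matrices are polynomials in $\mathbf L$, with graph-dependent coefficients.

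A matrix *implements* a kernel $h$ if it commutes with $\mathbf L$ and multiplies every eigenvector of eigenvalue $\lambda$ by $h(\lambda)$. In particular, $h(\mathbf L)$ implements $h$.

### 2.2 What about a tolerance

A lower bound for $\mathbf L^\circ$ alone would leave room for a better split. We therefore keep only commutation and the approximate location of the two spectra.

**Definition 2.1 (Split with tolerance).** For $\eta\ge0$, an *$\eta$-split* of $\mathbf L$ is a complex matrix $\mathbf S$ such that $\mathbf S\mathbf L=\mathbf L\mathbf S$, every eigenvalue of $\mathbf S$ is within $\eta$ of the real axis, and every eigenvalue of $\mathbf L-\mathbf S$ is within $\eta$ of the imaginary axis. Set
$$\mathcal K(N,d,\eta)=\max_{G\in\mathfrak G(N,d)}\ \inf\{\|\mathbf S\|:\mathbf S\text{ is an }\eta\text{-split of the Laplacian of }G\}.$$

The operator $\mathbf L^\circ$ is a $0$-split. Chan et al. (2026b) compute it by a blocked Schur–Parlett method (Davies and Higham, 2003), replacing each cluster of eigenvalues by its mean. In exact arithmetic this returns an $\eta$-split, with $\eta$ the largest cluster diameter. A small modification of the directed cycle already makes all such splits large.

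**Proposition 1 (Cycle with sources).** *Let $d\ge4$ and $k\ge7$. Take the directed cycle $1\to2\to\dots\to2k\to1$ and add $d-1$ source nodes, each with an edge to every node $k+1,\dots,2k$. For $\eta\le 1/(10(d-1))$, every $\eta$-split satisfies*
$$\|\mathbf S\|\ge\frac{(d-2)^{k-1}}{8(d-1)\sqrt{2k}}.$$

For $d=4$ and $k=90$, the graph has 183 nodes, the size of the Cornell and Texas benchmarks, and the bound exceeds $10^{24}$ for all $\eta\le1/30$. Its distinct eigenvalues are more than $10^{-2}$ apart (Appendix B.2), so clustering with a smaller threshold merges none of them.

## 3 Worst-Case Analysis

### 3.1 The square-root law

**Theorem 1 (Norm of the best split).** *There are absolute constants $c,C,N_0>0$ with the following property. Let $N\ge N_0$, $4\le d\le N/2$ and $0\le\eta\le1/(10d)$, and put $b=\log_d(1/\eta)\in(1,\infty]$. Then*
$$d^{\,cN\min\{\sqrt b,\,N\}}\ \le\ \mathcal K(N,d,\eta)\ \le\ d^{\,CN\min\{\sqrt b,\,N\}}.$$
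*Moreover, $d^{cN^2}\le\max_{\mathfrak G(N,d)}\|\mathbf L^\sharp\|\le d^{CN^2}$.*

The upper bound is achieved by a real polynomial in $\mathbf L$. The graphs in the lower bound contain sources. They can be made strongly connected if the splits are required to be polynomials in $\mathbf L$, as the clustered splits above are (Appendix B.3).

The square root has a simple origin. A cluster of $k$ eigenvalues at mutual distance $d^{-b}$ contributes about $d^{-k^2b}$ to the discriminant. Since the discriminant is a nonzero integer, $k$ is at most of order $N/\sqrt b$. Each member of the cluster can cost a factor $d^b$ in norm, for a total of $d^{N\sqrt b}$. The lower bound realizes this count with eigenvalues at the vertices of a tiny, nearly regular $k$-gon.

For $N$ large, the theorem shows that the spectral conjugate is optimal among exact splits, up to the constant in the worst-case exponent. At fixed degree, a fixed tolerance lowers the exponent from $N^2$ to $N$ and no further.

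### 3.2 A single one-way edge

On an undirected graph, $\mathbf L^\circ=\mathbf L$ and $\mathbf L^\uparrow=\mathbf 0$. If exactly one edge is one-way, the skew-symmetric part $\frac12(\mathbf L-\mathbf L^T)$ has norm $1/2$. The shift-invariant split can nevertheless be as large as on any directed graph.

**Theorem 2 (One one-way edge).** *There are absolute constants $c,N_0>0$ such that, for $N\ge N_0$ and $11\le d\le N$, some strongly connected $G\in\mathfrak G(N,d)$ has exactly one edge whose reverse is absent and satisfies the following.*

*(i) Every $0$-split has norm at least $d^{cN^2}$, and so do $\mathbf L^\uparrow$ and $\mathbf L^\sharp$.*

*(ii) Let $h$ be a fixed kernel, continuously differentiable near $z=1$, with $\bar\partial h(1)\neq0$. If $N\ge N_0(h)$, every matrix implementing $h$ has norm at least $d^{cN^2}$.*

The graph starts from 13 nodes whose Laplacian has a Jordan block of size three. Undirected attachments move the corresponding eigenvalue exponentially close to $1$. A weak undirected link then opens it into a triangle of diameter $d^{-\Omega(N^2)}$.

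Let $\mathcal S(\mathbf x)$ be the Dirichlet energy, that is, the sum of $(\mathbf x[n]-\mathbf x[m])^2$ over unordered pairs of adjacent nodes. On the directed cycle, $e^{\beta\mathbf L^\uparrow}$ preserves it (Chan et al., 2026b).

**Corollary 1 (Energy distortion).** *Fix a real $\beta\ne0$. For $N\ge N_0(\beta)$, the graph of Theorem 2 carries real non-constant signals $\mathbf x,\mathbf x'$ with*
$$\mathcal S(e^{\beta\mathbf L^\uparrow}\mathbf x)\ge d^{cN^2}\mathcal S(\mathbf x),\qquad \mathcal S(e^{\beta\mathbf L^\uparrow}\mathbf x')\le d^{-cN^2}\mathcal S(\mathbf x').$$

Every eigenvalue of this flow still has modulus one. Thus the absence of attenuation mode by mode does not prevent a signal from being flattened.

### 3.3 The sum and ratio filters

A kernel $h(z)=\alpha+\alpha'z$ gives a filter of norm $O(d\sqrt N)$. Among sum and ratio kernels, these are the only exceptions to the growth above.

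**Theorem 3 (Gain of sum and ratio filters).** *Let $h$ be a fixed sum or ratio kernel that is not of the form $\alpha+\alpha'z$ on $\{\Re z>0\}$. There are $c,C,d_0,N_0>0$, depending on $h$, such that for $N\ge N_0$ and $d_0\le d\le N$,*
$$d^{cN^2}\le\max_{\mathfrak G(N,d)}\|h(\mathbf L)\|\le d^{CN^2}.$$
*The lower bound holds on a strongly connected graph.*

The Chebyshev reparameterization of the sum filter does not remove this growth, since it shifts and divides $\mathbf L^\circ$ and $\mathbf L^\uparrow$ by numbers of size $O(d)$. Dividing an operator by its largest entry does give a moderate norm, but it shrinks every eigenvalue by the same large factor.

## 4 Related Works

**Size of the spectral conjugate.** Nevanlinna (2017, Section 4) shows that conjugation is unbounded on complex matrices of order at least three, using the divided difference of $\bar z$ at three close points. Chan et al. (2026b) use the same configuration to exhibit large interpolation coefficients, and Chan et al. (2026a) control the Euclidean energy by the eigenvector condition number. The three-point mechanism underlies Theorem 2. These works do not bound the norm in terms of the size of an unweighted graph, or consider the best of all splits, and we know of no earlier result that does.

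**Eigenvalues of integer matrices.** Dey et al. (2021) bound the condition number of a Jordan basis of an integer matrix, which gives $\|\mathbf L^\sharp\|\le2^{\widetilde O(N^3)}$. Our upper bounds use the discriminant argument of Mahler (1964). The exact bound is a short application of it; the new point is the dependence on the tolerance. Abrams et al. (2022) construct 0–1 matrices with two eigenvalues at distance $2^{-\Omega(N^2)}$ by realizing polynomials of Mignotte (1982). We borrow their idea of raising an exponentially small root to a power of order $N$. Larger root clusters appear in Bugeaud and Mignotte (2004). A close pair alone does not force a large conjugate, because first divided differences of $\bar z$ have modulus one.

**Non-normal matrices.** The splitting of a Jordan block into a polygon, and the exponential ill-conditioning of bidiagonal matrices, are classical (Trefethen and Embree, 2005). Theorem 2 uses the rooted product of Godsil and McKay (1978), and the familiar fact that a pendant leaf blocks transmission at one frequency. Banks et al. (2019) obtain well-conditioned eigenvectors by random perturbation. A split computed that way commutes with the perturbed matrix and need not commute with $\mathbf L$.

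## 5 Conclusion

We determined, up to constants in the exponent, the worst-case norm of shift-invariant splits of unweighted directed Laplacians. It ranges from $d^{\Theta(N)}$ at tolerance $1/(10d)$ to $d^{\Theta(N^2)}$ for exact splits, with a square-root law in between. Polynomial bounds on the gain of the sum and ratio filters therefore need hypotheses beyond bounded degree, strong connectivity, or a small number of one-way edges.

**Outlooks and limitations.** The constants in the exponents are far from sharp. The results say nothing about typical graphs or benchmark accuracy, and normalized Laplacians are not treated. Commutation is exact throughout, and the cost of splits that only nearly commute remains open.

## A Notations

| Notation | Description |
|---|---|
| $j$ | Imaginary unit |
| $\partial,\ \bar\partial$ | Wirtinger derivatives $\partial/\partial z$ and $\partial/\partial\bar z$ |
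| $\mu_i,\ m_i,\ \mathbf P_i$ | Distinct eigenvalues, algebraic multiplicities, spectral projectors |
| $\mathbf e_n$ | Indicator signal of node $n$ |
| $\log^+$ | $\max\{\log,0\}$ |
| $O(\cdot)$ | Bound with an absolute constant, unless stated otherwise |
| $o(1)$ | Tends to $0$ as $n\to\infty$, uniformly in $d,k,q$ and in $x\in\mathcal D$ |

Every function of $x$ written as $1+o(1)$ below is holomorphic near the disc $\mathcal D$ under consideration.

## B Proofs of Theorems and Propositions

### B.1 Eigenvalue polygons

All lower bounds come from the following lemma.

**Lemma 1 (Polygon bound).** *Let $\mathbf L$ be a square matrix, $k\ge3$, and $\mathcal D$ the closed disc with center $\theta$ and radius $r$. Let $\Phi$ and $\mathbf v$ be a scalar and a vector function, holomorphic near $\mathcal D$. Assume:*

*(a) $\theta$ is the only zero of $\Phi$ in $\mathcal D$ and is simple, $|\Phi|\ge R\ge2$ on $\partial\mathcal D$, and $\delta:=1/|\Phi'(\theta)|$ satisfies $\delta R^{k-1}\ge16r$;*

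*(b) one fixed coordinate of $\mathbf v$ is identically $1$, and $\|\mathbf v\|\le V$ on $\mathcal D$;*

*(c) $\ker(\mathbf L-x\mathbf I)=\mathbb C\mathbf v(x)$ whenever $x\in\mathcal D$ and $\Phi(x)^k=1$.*

*Put $\omega=e^{2\pi j/k}$ and $\langle s_i\rangle=\frac1k\sum_{i=0}^{k-1}\omega^is_i$. Then $\Phi(x)=\omega^i$ has exactly one solution $\lambda_i\in\mathcal D$, and:*

*(i) $|\lambda_i-\theta-\omega^i/\Phi'(\theta)|\le2rR^{-2}$;*

*(ii) if $\mathbf S$ commutes with $\mathbf L$, then $\mathbf S\mathbf v(\lambda_i)=s_i\mathbf v(\lambda_i)$ for scalars $s_i$, and $\|\mathbf S\|\ge|\langle s_i\rangle|R^{k-1}/(2V)$;*

*(iii) for $\eta\le\delta/10$, every $\eta$-split has norm at least $\delta R^{k-1}/(8V)$.*

*Proof.* For $|w|<R$, Rouché's theorem gives exactly one zero $\xi(w)$ of $\Phi-w$ in $\mathcal D$. It is simple and interior, so $\xi$ is holomorphic. Write $\xi(w)=\theta+\sum_{p\ge1}\xi_pw^p$. Then $\xi_1=1/\Phi'(\theta)$, and Cauchy's estimates give $|\xi_p|\le rR^{-p}$. Since $\lambda_i=\xi(\omega^i)$, (i) follows.

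If $g(w)=\sum_p g_pw^p$ has modulus at most $M$ on $|w|<R$, then
$$|\langle g(\omega^i)\rangle|=\Big|\sum_{p\equiv-1\ (\mathrm{mod}\ k)}g_p\Big|\le2MR^{1-k}.\tag{1}$$
A matrix $\mathbf S$ commuting with $\mathbf L$ preserves the one-dimensional eigenspaces in (c). Let $g(w)$ be the coordinate of $\mathbf S\mathbf v(\xi(w))$ singled out in (b). Then $g(\omega^i)=s_i$ and $|g|\le V\|\mathbf S\|$, so (1) proves (ii).

Applying (1) to $\xi-\theta$ gives $|\langle\lambda_i\rangle|\le2rR^{1-k}\le\delta/8$. On the other hand,
$$|\langle\bar\lambda_i\rangle|=\Big|\sum_{p\equiv1\ (\mathrm{mod}\ k)}\xi_p\Big|\ge\delta-2rR^{-k-1}\ge\tfrac{31}{32}\delta.$$
Hence $|\langle\Re\lambda_i\rangle|\ge\frac{27}{64}\delta$. For an $\eta$-split, $s_i$ is an eigenvalue of $\mathbf S$ and $\lambda_i-s_i$ is an eigenvalue of $\mathbf L-\mathbf S$, so $|s_i-\Re\lambda_i|\le\sqrt2\,\eta$. Thus $|\langle s_i\rangle|\ge\delta/4$, and (ii) gives (iii). ∎

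### B.2 Proof of Proposition 1 (Cycle with sources)

An eigenvector with eigenvalue $x\ne0$ vanishes on the sources. It satisfies $(1-x)\mathbf v[i]=\mathbf v[i-1]$ for $i\le k$ and $(d-x)\mathbf v[i]=\mathbf v[i-1]$ for $i>k$, with indices modulo $2k$. For $x\neq d$, it is therefore a multiple of the vector with
$$\mathbf v(x)[i]=(1-x)^{k-i},\qquad \mathbf v(x)[k+i]=(d-x)^{-i}\qquad(1\le i\le k).$$
The remaining equation, at node $1$, reads $\Phi(x)^k=1$ with $\Phi(x)=(1-x)(d-x)$. Note that $x=0$ does not solve it.

Apply Lemma 1 with $\theta=r=1$, $R=d-2$, $\delta=1/(d-1)$ and $V=\sqrt{2k}$. Condition (a) holds because $(d-2)^6\ge16(d-1)$. ∎

**Separation in the example.** For $d=4$ and $k=90$, the nonzero eigenvalues solve $(2x-5)^2=9+4\omega^i$. They have modulus above $0.6$, and two of them with the same $i$ are at least $\sqrt5$ apart. For different $i$, the identity $\Phi(x)-\Phi(x')=(x-x')(x+x'-5)$ gives $|x-x'|\ge2\sin(\pi/90)/\sqrt{13}>10^{-2}$.

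### B.3 Proof of Theorem 1 (Norm of the best split)

**Discriminants.** The upper bounds increase with $N$, so we may assume the graph has exactly $N$ nodes. By Gershgorin's theorem, $|\mu_i-d|\le d$. Hence $|\mu_i|\le2d$, $|\mu_i-\mu_l|\le2d$, and $\mathbf L-\mu_i\mathbf I$ has absolute row sums at most $4d$. A product of at most $N$ such matrices has norm at most $\sqrt N(4d)^N$.

Taking products over ordered pairs, we have
$$\prod_{i\ne l}|\mu_i-\mu_l|\ge1,\qquad\prod_{i\ne l}|\mu_i-\mu_l|^{m_im_l}\ge1.\tag{2}$$
Indeed, without absolute values both products are nonzero algebraic integers. They are fixed by every Galois automorphism, since these permute the eigenvalues and preserve multiplicities. They are therefore nonzero integers.

**Lemma 2 (Projectors).** *For every $i$, $\|\mathbf P_i\|\le N5^N(2d)^{N^2}$.*

*Proof.* If $s=1$, then $\mathbf P_1=\mathbf I$. Otherwise put $u_{il}=|\mu_i-\mu_l|/(2d)\le1$. By (2), $\prod_{i\ne l}u_{il}^{m_im_l}\ge(2d)^{-N^2}$.

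Fix $i$, and let $\mu_{l_0}$ be an eigenvalue nearest to $\mu_i$ among the others. On the circle $|z-\mu_i|=du_{l_0i}$ we have $|z-\mu_l|\ge du_{il}$ for $l\ne i$. Therefore
$$|\det(z\mathbf I-\mathbf L)|\ge d^N\,u_{l_0i}^{m_i}\prod_{l\ne i}u_{il}^{m_l}\ge d^N(2d)^{-N^2}.$$
The absolute row sums of $z\mathbf I-\mathbf L$ are at most $5d$, so its adjugate has norm at most $N(5d)^{N-1}$. Integrate the resolvent over the circle, whose radius is at most $d$. ∎

Thus $\mathbf L^\sharp$, $\mathbf L^\circ$ and $\mathbf L^\uparrow$ have norm $d^{O(N^2)}$. This proves the upper bound for $b\ge N^2$.

**Upper bound for $b<N^2$.** Since $\int_{\mathbb R}\log^+(\eta/|u|)\,du=2\eta$, averaging gives, for each integer $l$, a point $\alpha_l\in(l\eta,(l+1)\eta)$ with
$$\sum_i\log^+\frac{\eta}{|\alpha_l-\Re\mu_i|}\le2N.\tag{3}$$
Let $Q_l$ be the rectangle $\alpha_l\le\Re z\le\alpha_{l+1}$, $|\Im z|\le2d$. Keep only the rectangles containing an eigenvalue, of which there are at most $N$. No eigenvalue lies on their boundaries.

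Put $f_l=(\alpha_l+\alpha_{l+1})/2$. Let $p$ be the polynomial of degree less than $s$ with $p(\mu_i)=f_l$ for $\mu_i\in Q_l$. The data are symmetric under conjugation, so $p$ is real. Also $|p(\mu_i)-\Re\mu_i|\le\eta$, so $\mathbf S=p(\mathbf L)$ is an $\eta$-split. Newton's interpolation formula gives
$$\mathbf S=\sum_{t=1}^sa_t\prod_{i<t}(\mathbf L-\mu_i\mathbf I),\qquad a_t=\sum_l\frac{f_l}{2\pi j}\oint_{\partial Q_l}\frac{dz}{\prod_{i\le t}(z-\mu_i)}.\tag{4}$$

Fix $z$ on one of these contours. Then $|z-\mu_i|\le4d$, so $y_i:=\log(4d/|z-\mu_i|)\ge0$, and each integrand in (4) has modulus at most $\exp(\sum_iy_i)$. By the triangle inequality, $|\mu_i-\mu_l|\le8d\,e^{-\min\{y_i,y_l\}}$. With $\nu(u)=\#\{i:y_i>u\}$, the first inequality in (2) yields
$$\int_0^\infty\nu(u)(\nu(u)-1)\,du=\sum_{i\ne l}\min\{y_i,y_l\}\le N^2\log(8d).$$
Put $B=\log(4d/\eta)$. Since $\nu\le1+\sqrt{\nu(\nu-1)}$, the Cauchy–Schwarz inequality gives
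$$\sum_i\min\{y_i,B\}=\int_0^B\nu(u)\,du\le B+N\sqrt{B\log(8d)}.$$
The remaining part of $\sum_iy_i$ is $\sum_i\log^+(\eta/|z-\mu_i|)$. It is at most $2N$ on the vertical sides, by (3), and zero on the horizontal sides.

Each perimeter is at most $9d$, and $|f_l|\le3d$. Substituting in (4),
$$\|\mathbf S\|\le5N^{5/2}d^2(4d)^N\exp\Big(2N+B+N\sqrt{B\log(8d)}\Big).$$
Finally, $B\le2b\log d$ and $1<b\le N\sqrt b$, so $\|\mathbf S\|\le d^{O(N\sqrt b)}$.

**Lemma 3 (Cycle with petals).** *There is an absolute $n_0$ such that, for $n\ge n_0$, $k\ge3$ and $d\ge4$, some graph with $N'=k(3n+1)+d-1$ nodes and in-degrees at most $d$ has the following property. For $\eta\le d^{-n^2}/20$, every $\eta$-split has norm at least $d^{kn^2/12}/(32\sqrt{N'})$.*

*Proof.* Take a directed cycle $c_1\to\dots\to c_{k+kn}\to c_1$ and $d-1$ sources. Attach a directed return path to each cycle node:

- For $i\le k$, add a path from $c_i$ to itself through $n$ new nodes. Each new node also receives an edge from every source.
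- For $i>k$, add a path from $c_i$ to itself through one new node. This node also receives an edge from one source.

Consider an eigenvector with eigenvalue $x\notin\{0,2,d\}$. It vanishes on the sources. Its value at the $t$-th node of a long return path is $(d-x)^{-t}\mathbf v[c_i]$, and its value on a short return path is $(2-x)^{-1}\mathbf v[c_i]$. The equations on the cycle become $F(x)\mathbf v[c_i]=\mathbf v[c_{i-1}]$ for $i\le k$ and $E(x)\mathbf v[c_i]=\mathbf v[c_{i-1}]$ for $i>k$, where
$$F(x)=2-x-(d-x)^{-n},\qquad E(x)=\frac{1-(x-2)^2}{x-2}.$$
Where $E\ne0$, the eigenvector is thus a multiple of the vector $\mathbf v(x)$ determined by
$$\mathbf v(x)[c_i]=F(x)^{k-i}\quad(i\le k),\qquad \mathbf v(x)[c_{k+i}]=E(x)^{-i}\quad(i\le kn).$$
The remaining equation, at $c_1$, is $\Phi(x)^k=1$ with $\Phi=FE^n$.

Let $\rho\in(0,1)$ solve $\rho=(d-2+\rho)^{-n}$. Then $\theta=2-\rho$ is a zero of $F$, and $d^{-n}\le\rho\le d^{-n/2}$. Let $\mathcal D$ have center $\theta$ and radius $r=\rho/2$. On $\mathcal D$ we have $|d-x|\ge2$, so $F'=-1+o(1)$. We also have $\rho/2\le|x-2|\le3\rho/2$. Hence
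$$\Phi(x)=-(x-\theta)(x-2)^{-n}(1+o(1)).$$
For large $n$, it follows that $\delta\ge\rho^n/2\ge d^{-n^2}/2$, and that on $\partial\mathcal D$
$$|\Phi|\ge\tfrac{\rho}{4}\big(\tfrac{3\rho}{2}\big)^{-n}\ge\rho^{-3n/4}=:R.$$
Since $(3k-7)/4\ge k/6$ for $k\ge3$,
$$\delta R^{k-1}\ge\tfrac12\rho^{-n(3k-7)/4}\ge\tfrac12d^{kn^2/12}\ge16r.$$
On $\mathcal D$ we have $|F|\le1$, $|E|\ge1$ and $|(2-x)E|\ge1/2$. All entries of $\mathbf v(x)$ therefore have modulus at most $2$. Apply Lemma 1(iii) with $V=2\sqrt{N'}$. ∎

**Lower bound.** Put $m=\min\{\sqrt b,N\}$ and $n=\lfloor m/48\rfloor$.

If $n\ge n_0$, use Lemma 3 with $k=\lfloor N/(16n)\rfloor\ge3$. The graph has at most $N/4$ nodes besides its sources, so it lies in $\mathfrak G(N,d)$. We have $\eta\le d^{-m^2}\le d^{-n^2}/20$ and $kn^2\ge Nm/3072$. This gives $\mathcal K\ge d^{cNm}$ for large $N$.

If $n<n_0$, then $m$ is bounded by an absolute constant. Proposition 1 with $k=\lfloor N/8\rfloor$, together with $d-2\ge\sqrt d$, gives $\mathcal K\ge d^{\Omega(N)}$, which suffices.

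The lower bound for $\mathbf L^\sharp=2\mathbf L^\circ-\mathbf L$ is the case $\eta=0$. ∎

**Strongly connected version.** In either graph, duplicate the non-source part and let the two copies share the sources. Choose a cycle node, and give every source an edge from both copies of it. The result is strongly connected and lies in $\mathfrak G(N,d)$.

Signals that are opposite on the two copies and zero on the former sources form an invariant subspace. On it, the new Laplacian acts as the old one did on signals vanishing at the sources. A split that is a polynomial in the Laplacian restricts to a split on this subspace. Lemma 1 applies to the restriction with the same parameters.

### B.4 Proof of Theorem 2 (One one-way edge)

**The base graph.** Let $G_0$ have nodes $1,\dots,13$. Its two-way edges are $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, $\{5,6\}$, $\{5,7\}$, together with $\{3,m\}$ and $\{5,m\}$ for $8\le m\le13$. Its only one-way edge is $7\to1$. It is strongly connected and has in-degrees at most $8$. Let $\mathbf M$ be its Laplacian minus $\mathbf I$, and put $\mathbf f=\mathbf e_1-\mathbf e_7$.

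**Lemma 4 (Jordan block).** *The matrix $\mathbf M$ has rank $12$. The function $\mathbf u(y)=-3y^3(\mathbf M+y\mathbf I)^{-1}\mathbf f$ extends holomorphically to $y=0$, with $\mathbf u(0)[1]=\mathbf f^T\mathbf u(0)=1$.*

*Proof.* Write $\Sigma=x_8+\dots+x_{13}$. The first seven entries of $\mathbf M\mathbf x$ are
$$x_1-x_2-x_7,\quad x_2-x_1-x_3,\quad 7x_3-x_2-x_4-\Sigma,\quad -x_3,\quad 7x_5-x_6-x_7-\Sigma,\quad -x_5,\quad -x_5,$$
and entry $m\ge8$ is $x_m-x_3-x_5$. Define three vectors, listing the first seven entries and then the common value of the last six:
$$\begin{aligned}
\mathbf u_0&=(1,1,0,-1,0,0,0;\,0),\\
\mathbf u_1&=(-2,0,1,1,0,-3,-3;\,1),\\
\mathbf u_2&=(1,0,-1,-26,3,0,3;\,3).
\end{aligned}$$
If $\mathbf M\mathbf x=\mathbf 0$, we find in turn $x_3=x_5=0$, $x_m=0$ for $m\ge8$, $x_1=x_2$, $x_7=x_6=0$ and $x_4=-x_2$. Thus $\ker\mathbf M=\mathbb C\mathbf u_0$. Substitution gives $\mathbf M\mathbf u_1=\mathbf u_0$ and $\mathbf M\mathbf u_2=\mathbf u_1$.

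The vector $\mathbf w=\mathbf e_7-\mathbf e_6$ satisfies $\mathbf w^T\mathbf M=\mathbf 0$ and $\mathbf w^T\mathbf u_2=3$. So $\mathbf u_2$ is not in the range of $\mathbf M$, and the eigenvalue $0$ has a single Jordan block, of size three. Since $\mathbf w^T\mathbf f=-1$, the component of $\mathbf f$ in this block is $-\mathbf u_2/3$ plus a combination of $\mathbf u_0$ and $\mathbf u_1$. Hence $(\mathbf M+y\mathbf I)^{-1}\mathbf f=-\mathbf u_0/(3y^3)+O(y^{-2})$, and $\mathbf u(0)=\mathbf u_0$. ∎

**The attached graph.** Let $q\ge1$ and $n\ge2$, and put $\kappa=q^2+2$. Build a connected undirected graph $T$ with root $o$ as follows.

1. Take a path $p_1,\dots,p_n$ and join $p_1$ to $o$.
2. Take a path $p'_1,\dots,p'_n$ and $q$ *connectors*, each joined to $o$ and to $p'_1$.
3. Take a path $s_0,\dots,s_{3n}$ and join $s_0$ to $o$.
4. Divide the nodes $p_i,p_i'$ into $\lceil2n/\kappa\rceil$ groups of size at most $\kappa$, and give each group $\kappa$ new nodes. Join each path node to enough new nodes of its group to reach degree $\kappa+1$, or degree $\kappa+q$ for $p_1'$. Each needs $\kappa-1$ or $\kappa$ such edges. Discard unused new nodes.
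5. Call the remaining new nodes and $s_1,\dots,s_{3n}$ *anchors*. Give every anchor its own pendant leaf.

Then $T$ has at most $12n+3\kappa$ nodes and maximum degree $\kappa+q$. The root has degree $q+2$.

Let $\mathbf A$ be the Laplacian of $T$ plus $\mathbf e_o\mathbf e_o^T$. Let $\mathbf A'$ be $\mathbf A$ with the row and column of $o$ removed, and let $\mathbf a$ be the indicator of the neighbors of $o$. Put
$$\mathbf R(x)=(\mathbf A'-x\mathbf I)^{-1},\qquad F(x)=q+3-x-\mathbf a^T\mathbf R(x)\mathbf a.$$
Thus $F(x)$ is the Schur complement of $\mathbf A-x\mathbf I$ onto the root. Write $s_*=s_{3n}$.

**Lemma 5 (A zero close to 1).** *For $n$ above an absolute constant, $F$ has a zero $\theta=1+\rho$ with $0<\rho\le\kappa^{-n}$ and $1\le|F'(\theta)|\le\kappa^{O(1)}$. On the disc $\mathcal D$ with center $\theta$ and radius $\rho/2$, we have $\|\mathbf R(x)\|\le\kappa^{O(1)}$ and*
$$F(x)=F'(\theta)(x-\theta)(1+o(1)),\qquad \mathbf R(x)[s_*,s_*]=o(1),\qquad(\mathbf R(x)\mathbf a)[s_*]=(x-1)^{3n}(1+o(1)).$$

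*Proof.* Call the nodes $p_i$, $p_i'$, $s_0$ and the connectors the *core*. In the order core, anchors, leaves,
$$\mathbf A'-\mathbf I=\begin{pmatrix}\mathbf C&\mathbf B&\mathbf 0\\ \mathbf B^T&\mathbf E&-\mathbf I\\ \mathbf 0&-\mathbf I&\mathbf 0\end{pmatrix},$$
and all blocks have norm $O(\kappa)$. The diagonal of $\mathbf C$ equals $1$ at $s_0$ and at the connectors, $\kappa+q-1$ at $p_1'$, and $\kappa$ elsewhere.

We claim that $\mathbf C\succeq\frac13\mathbf I$. In its quadratic form, use $2|uv|\le u^2+v^2$ on path edges. Use $2|uv|\le\frac23u^2+\frac32v^2$ on the edge from a connector, with value $u$, to $p'_1$. The remaining coefficients are $\frac13$ at the connectors, $q^2-q/2\ge\frac12$ at $p_1'$, and at least $1$ elsewhere.

The system $(\mathbf A'-\mathbf I)(\mathbf x_1,\mathbf x_2,\mathbf x_3)=(\mathbf y_1,\mathbf y_2,\mathbf y_3)$ therefore has the unique solution
$$\mathbf x_2=-\mathbf y_3,\qquad\mathbf x_1=\mathbf C^{-1}(\mathbf y_1-\mathbf B\mathbf x_2),\qquad\mathbf x_3=\mathbf B^T\mathbf x_1+\mathbf E\mathbf x_2-\mathbf y_2.$$
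This shows that $\|\mathbf R(1)\|=O(\kappa^2)$, that the anchor block of $\mathbf R(1)$ is zero, and that its core block is $\mathbf C^{-1}$. By a Neumann series, $\mathbf R$, $\mathbf R'$, $F'$ and $F''$ are bounded by $\kappa^{O(1)}$ on a disc $|x-1|\le c_0\kappa^{-2}$, with $c_0>0$ absolute.

Since $\mathbf a$ is supported on the core, $F(1)$ is the Schur complement onto $o$ of the restriction of $\mathbf A-\mathbf I$ to the root and core. Eliminating $s_0$ and the connectors leaves diagonal entries $1$ at $o$ and $\kappa-1$ at $p'_1$, with coupling $-q$ between them.

Define $U_{-1}=0$, $U_0=1$ and $U_i=\kappa U_{i-1}-U_{i-2}$. Eliminating the two paths from their far ends gives
$$F(1)=1-\frac{U_{n-1}}{U_n}-\frac{q^2}{\kappa-1-U_{n-2}/U_{n-1}}=\frac{U_n^2-\kappa U_nU_{n-1}+U_{n-1}^2}{U_n(U_n-U_{n-1})}=\frac1{U_n(U_n-U_{n-1})}.$$
The last numerator is $1$ because the recurrence preserves it. Induction gives $U_n\ge U_n-U_{n-1}\ge(\kappa-1)^n$. Hence $0<F(1)\le(\kappa-1)^{-2n}\le\kappa^{-n}$.

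For real $x$ in the disc $|x-1|\le c_0\kappa^{-2}$, we have $F'(x)=-1-\|\mathbf R(x)\mathbf a\|^2\le-1$. For large $n$, $F$ therefore has a zero $1+\rho$ with $0<\rho\le F(1)$. Since $\rho\,\kappa^{O(1)}=o(1)$, Taylor's theorem gives the stated estimates for $F$ and for $\mathbf R(x)[s_*,s_*]$.

Finally, put $t_i=(\mathbf R(x)\mathbf a)[s_i]$ and $t_{3n+1}=0$. Eliminating the leaves gives
$$(2-x)t_0=1+t_1,\qquad\Big(\deg s_i-x+\frac1{x-1}\Big)t_i=t_{i-1}+t_{i+1}\quad(1\le i\le3n).$$
Here $\deg s_i\le3$. Backward induction yields $t_i=(x-1)(1+O(\rho))\,t_{i-1}$, and then $t_0=1+O(\rho)$. As $n\rho=o(1)$, the last estimate follows. ∎

**The full graph.** Take 13 copies of $T$ and connect their roots according to $G_0$. Add one two-way edge between the nodes $s_*$ of copies $1$ and $7$. The resulting graph $G$ is strongly connected and has exactly one one-way edge. Its Laplacian is
$$\mathbf L=\mathbf I\otimes\mathbf A+\mathbf M\otimes\mathbf e_o\mathbf e_o^T+\mathbf f\mathbf f^T\otimes\mathbf e_{s_*}\mathbf e_{s_*}^T.$$
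For $x\in\mathcal D$, put $g(x)=\mathbf R(x)[s_*,s_*]=o(1)$. By the Sherman–Morrison formula, the non-root block of $\mathbf L-x\mathbf I$ has inverse
$$\mathbf I\otimes\mathbf R-\frac{\mathbf f\mathbf f^T\otimes\mathbf R\mathbf e_{s_*}\mathbf e_{s_*}^T\mathbf R}{1+2g},$$
which has norm at most $\kappa^{O(1)}$. The Schur complement onto the 13 roots is therefore
$$\mathbf Z(x)=\mathbf M+F(x)\mathbf I+\varepsilon(x)\mathbf f\mathbf f^T,\qquad\varepsilon(x)=\frac{\big((\mathbf R(x)\mathbf a)[s_*]\big)^2}{1+2g(x)}=(x-1)^{6n}(1+o(1)).$$
Since $\mathbf Z(x)=\mathbf M+o(1)$, its rank is at least $12$. By Lemma 4,
$$\mathbf Z(x)\,\mathbf u(F(x))=\big(\varepsilon(x)\,\mathbf f^T\mathbf u(F(x))-3F(x)^3\big)\mathbf f,\qquad \mathbf f^T\mathbf u(F(x))=1+o(1).$$
The right side of the first identity vanishes exactly when $\Phi(x)^3=1$, where
$$\Phi(x)=F(x)\Big(\frac{3}{\varepsilon(x)\,\mathbf f^T\mathbf u(F(x))}\Big)^{1/3}=3^{1/3}F'(\theta)\,\frac{x-\theta}{(x-1)^{2n}}\,(1+o(1)).$$
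The cube root is holomorphic, because we need only take the principal root of a factor $1+o(1)$.

Define $\mathbf v(x)$ on the roots as $\mathbf u(F(x))$ divided by its first entry. Extend it to the other nodes by solving the non-root equations. Conditions (b) and (c) of Lemma 1 then hold, with $k=3$ and $V=\kappa^{O(1)}$.

For condition (a), take $r=\rho/2$. For large $n$ we have $\delta\ge\rho^{2n}\kappa^{-O(1)}$, and on $\partial\mathcal D$
$$|\Phi|\ge\tfrac\rho2\big(\tfrac{3\rho}2\big)^{-2n}\ge\rho^{-3n/2}=:R.$$
Consequently,
$$\delta R^2\ge\rho^{-n}\kappa^{-O(1)}\ge\kappa^{n^2-O(1)}\ge16r.\tag{5}$$
By Lemma 1(iii), every $0$-split has norm at least $\kappa^{n^2-O(1)}$.

**Kernels.** Put $\xi_1=1/\Phi'(\theta)$, so that $|\xi_1|=\delta$. Lemma 1(i) and (5) give $\lambda_i=\theta+\xi_1\omega^i+o(\delta)$. All these points tend to $1$, and $h$ is continuously differentiable there. Hence
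$$h(\lambda_i)=h(\theta)+\partial h(1)\,\xi_1\omega^i+\bar\partial h(1)\,\bar\xi_1\omega^{-i}+o(\delta),$$
where the error now depends on $h$. Since $\sum_i\omega^i=\sum_i\omega^{2i}=0$, we obtain $\langle h(\lambda_i)\rangle=\bar\partial h(1)\bar\xi_1+o(\delta)$. By Lemma 1(ii), for $n\ge n_0(h)$ every matrix implementing $h$ has norm at least $|\bar\partial h(1)|\,\kappa^{n^2-O(1)}$.

**Choice of parameters.** Let $n=\lfloor N/312\rfloor$, and let $q\ge1$ be the largest integer with $q^2+q+9\le\min\{d,N/78\}$. It exists for $d\ge11$ and large $N$. The graph has at most $156n+39\kappa\le N$ nodes. Its in-degrees are at most $\max\{q+10,\kappa+q\}\le d$.

Maximality of $q$ gives $d/78<q^2+3q+11\le5\kappa$. As $\kappa\ge3$, it follows that $d\le\kappa^7$. Both lower bounds are thus at least $d^{cN^2}$ for large $N$, with $c$ absolute. The claims for $\mathbf L^\uparrow=\mathbf L-\mathbf L^\circ$ and $\mathbf L^\sharp=2\mathbf L^\circ-\mathbf L$ follow after decreasing $c$. ∎

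### B.5 Proof of Corollary 1 (Energy distortion)

Put $\mathbf H=e^{\beta\mathbf L^\uparrow}$. The real matrix $\mathbf L\mathbf H$ implements $h(z)=ze^{\beta(z-\bar z)/2}$, and $\bar\partial h(1)=-\beta/2\ne0$. Theorem 2(ii) gives a real unit vector $\mathbf x$ with $\|\mathbf L\mathbf H\mathbf x\|\ge d^{cN^2}$. It is not constant, since $\mathbf L\mathbf H=\mathbf H\mathbf L$ annihilates constants. Thus $0<\mathcal S(\mathbf x)\le N$.

By Cauchy–Schwarz, $\|\mathbf L\mathbf y\|^2\le2d\,\mathcal S(\mathbf y)$ for every real $\mathbf y$. Therefore
$$\frac{\mathcal S(\mathbf H\mathbf x)}{\mathcal S(\mathbf x)}\ge\frac{d^{2cN^2}}{2dN}\ge d^{cN^2}$$
for large $N$. For the second inequality, apply the first with $-\beta$ to obtain a signal $\mathbf y$, and take $\mathbf x'=e^{-\beta\mathbf L^\uparrow}\mathbf y$. ∎

### B.6 Proof of Theorem 3 (Gain of sum and ratio filters)

**Upper bound.** As in Appendix B.3, assume the graph has exactly $N$ nodes. Lemma 2 bounds $\mathbf L^\circ$ and $\mathbf L^\uparrow$, so it remains to bound the Drazin inverse.

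The inequality $|\mu_i-d|\le d$ gives $\Re\mu_i\ge|\mu_i|^2/(2d)$. The product of the nonzero eigenvalues, with multiplicity, is a nonzero integer. Hence $|\mu_i|^{m_i}\ge(2d)^{-N}$ and $(\Re\mu_i)^{m_i}\ge(2d)^{-3N}$ whenever $\mu_i\ne0$.

On the range of $\mathbf P_i$, the operator $\mathbf L^\circ$ equals $(\Re\mu_i)\mathbf I+\frac12(\mathbf L-\mu_i\mathbf I)$. Thus
$$(\mathbf L^\circ)^D=\sum_{\mu_i\ne0}\ \sum_{p=0}^{m_i-1}\frac{(-1/2)^p}{(\Re\mu_i)^{p+1}}(\mathbf L-\mu_i\mathbf I)^p\,\mathbf P_i$$
has norm $d^{O(N^2)}$. A fixed polynomial in these operators has norm at most $d^{CN^2}$, with $C$ depending on the polynomial.

**Lower bound.** For a sum kernel and a ratio kernel, respectively,
$$\bar\partial h=\tfrac12\big(P'(\Re z)-Q'(j\Im z)\big),\qquad\bar\partial h=-\frac{z}{2(\Re z)^2}\,P'\Big(\frac{j\Im z}{\Re z}\Big).$$
If either expression vanishes on an open subset of the right half-plane, then $h$ is affine in $z$. Under our hypothesis, $\bar\partial h$ is therefore nonzero on some open subset of $\{\Re z>1\}$.

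Sums $\nu=\sum_{i=1}^p(1-\zeta_i)$, with $p\ge2$ and roots of unity $\zeta_i$, are dense in the right half-plane. Indeed, for each $p$ they are dense in the disc $|\nu-p|\le p$. Fix such a sum with $\Re\nu>0$ and $\bar\partial h(1+\nu)\ne0$. It is a Laplacian eigenvalue of a fixed Cartesian product $G_1$ of $p$ directed cycles. Let $\mathbf L_1$ be that Laplacian, $\mathbf w$ a corresponding eigenvector, and $N_1$ the number of nodes of $G_1$.

Set $d_0=p+11$. Take the graph $G$ of Theorem 2 with parameters $N'=\lfloor N/N_1\rfloor$ and $d'=\min\{d-p,N'\}$. The Cartesian product of $G$ and $G_1$ is strongly connected and lies in $\mathfrak G(N,d)$. Its Laplacian is $\widehat{\mathbf L}=\mathbf L\otimes\mathbf I+\mathbf I\otimes\mathbf L_1$.

On signals $\mathbf x\otimes\mathbf w$, this Laplacian acts as $\mathbf L+\nu\mathbf I$. The filter $h(\widehat{\mathbf L})$ is a polynomial in $\widehat{\mathbf L}$, so it preserves this subspace. Its restriction implements $z\mapsto h(z+\nu)$ for $\mathbf L$. Theorem 2(ii) gives
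$$\|h(\widehat{\mathbf L})\|\ge(d')^{cN'^2}\ge d^{c'N^2}$$
for large $N$, with $c'>0$ depending only on $h$. ∎
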